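\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\prob}{\mathscr P}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathscr E}
\renewcommand{\L}{\mathscr L}
\newcommand{\G}{\mathscr G}
\newcommand{\F}{\mathscr F}
\newcommand{\W}{\mathscr W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sol}{\boldsymbol S}
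\DeclareMathOperator{\inte}{int}

\title[Existence and relaxation for simultaneous aggregation]{Sharp existence conditions and relaxation for multiagent systems with simultaneous aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine for which positive multiplicity weights the optimal control problem with simultaneous aggregation of Bonafini, Cavagnari and Marigonda always has a solution. The answer consists of explicit inequalities, strictly weaker than monotonicity. For continuous running costs with no convexity or monotonicity, we compute the relaxed problem by a cell formula over finite space-time networks, and we characterize lower semicontinuity.
\end{abstract}

\maketitle

\section{Introduction}
Bonafini, Cavagnari and Marigonda \cite{BCM} study a population of agents, driven by a non-local differential inclusion, who pay a running cost $\psi(m)L$ and a terminal cost $\phi(m)G$. Here the \emph{multiplicity} $m$ is the mass that shares the position of the agent at the same instant. Their existence theorem \cite[Theorem 3.6]{BCM} asks that $L$ be convex in the velocity and that $\psi,\phi$ be l.s.c.\ and non-increasing. Monotonicity turns the upper semicontinuity of $m$ into lower semicontinuity of the cost. However, it excludes car sharing with vehicles of finite capacity $c$, where $m\psi(m)=\lceil m/c\rceil$.

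We identify the exact condition on the weights. Besides being l.s.c.\ and maximal at $0$, they must be such that $m\phi(m)$ is subadditive and $H(m)=m\psi(m)$ satisfies
\[
H(m)\le H(a)+H(b)\qquad\text{whenever }\max\{a,b\}\le m\le a+b .
\]
These conditions give existence for all the Lagrangians and terminal costs of \cite{BCM}. For positive weights they are also necessary. Subadditivity of $H$ is not enough, because a group can advance by sending some of its members back and forth.

We then give up the product structure, the convexity and all conditions of subadditive type. For continuous running costs, possibly singular at $m=0$, and Lipschitz dynamics with $0$ in the interior of the set of velocities, we compute the l.s.c.\ envelope on the set of admissible evolutions. Its integrand is the least cost of moving an atom through a finite space-time network. This yields a necessary and sufficient condition for lower semicontinuity. The condition does not split into one on the velocity and one on the mass: convexity in the former, with monotonicity and subadditivity in the latter, does not imply it (Example \ref{ex:swap}).

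For power costs, time-dependent multiplicities go back to Bernot and Figalli \cite{BF}, and an Eulerian model is given in \cite{BBS}. Our condition on $\phi$ is the one of Bouchitt\'e and Buttazzo for functionals on measures \cite{BB1,BB2}. With a geometric multiplicity, subadditive costs are treated in \cite{BW,CDMS}, and their products with a hypermetric norm of the direction in \cite{BM}. We borrow the use of slicing from this literature. Our cell formula is modelled on $BV$-ellipticity \cite{AB} and on the relaxation of one-dimensional currents with multiplicity in a lattice \cite{CGM}. The localization of Young measures, and the formulation of convexity through them, follow \cite{KP,Ped}. In our problem the masses are real and may be diffuse, the agents keep their identity, and approximations must satisfy a non-local inclusion. We know of no earlier necessary and sufficient condition, or relaxation formula, in this setting.

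The main results are Theorems \ref{thm:exist} and \ref{thm:relax} and Corollary \ref{cor:iff}. Their consequences for the value function are in Section \ref{sec:DPP}.

\section{Preliminaries and settings}
For a Polish space $X$, the set $\prob(X)$ of probability measures carries the narrow topology, and $(\prob_p(X),W_p)$ is the Wasserstein space. We write $B_r$ for the closed ball of radius $r$ about the origin, and we agree that $0\cdot\infty=0$. For a compact interval $I$, let $\Gamma_I=C^0(I;\R^d)$. A \emph{plan} on $I$ is a measure $\eta\in\prob(\Gamma_I)$ concentrated on absolutely continuous curves, and $\eta_t$ is the law of $\gamma(t)$. A family of plans has \emph{uniformly integrable velocities} if $\iint_{\{|\dot\gamma(t)|>R\}}|\dot\gamma(t)|\d t\d\eta\to0$ as $R\to\infty$, uniformly on the family.

\begin{definition}[Multiagent dynamics]\label{def:dyn}
Let $F:[0,T]\times\R^d\times\prob_2(\R^d)\rightrightarrows\R^d$. For $I\subseteq[0,T]$ and $\mu\in\prob_2(\R^d)$, let $\Sol_I(\mu)$ be the set of plans $\eta\in\prob_2(\Gamma_I)$ with $\eta_{\min I}=\mu$ and
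\[
\dot\gamma(t)\in F(t,\gamma(t),\eta_t)\qquad\text{for $\eta$-a.e.\ $\gamma$ and a.e.\ $t\in I$}.
\]
We assume that these sets are non-empty and $W_2$-compact and that, for some $\rho\in L^1(0,T)$,
\begin{equation}\label{eq:growth}
|v|\le\rho(t)\big(1+|x|+W_2(\theta,\delta_0)\big)\qquad\text{for all }v\in F(t,x,\theta).
\end{equation}
\end{definition}

Compactness holds in particular for bounded Lipschitz $F$ with non-empty compact convex values, cf.\ \cite[Section 3]{CMR}. On $\Sol_I(\mu)$ we have $|\dot\gamma(t)|\le\rho(t)(\mathrm{const}+\|\gamma\|_\infty)$ with $\|\gamma\|_\infty$ bounded in $L^2(\eta)$, so the velocities are uniformly integrable. In \cite{BCM} the inclusion is imposed on the support of $\eta$. This is the same requirement when the set of solutions is closed, and our existence proof applies to either convention.

\begin{remark}
In \cite{BCM} a growth condition appears only among the sufficient conditions for compactness, and semicontinuity is stated in $\prob(W^{1,q})$. We need it in the topology of $\prob(\Gamma_I)$, and for this some control of the velocities is indispensable. Indeed, let $\mathcal C\subset[1,2]$ be closed, nowhere dense and of positive measure. Choose a bounded continuous family $y\mapsto u_y\in C^0([1,2])$ of absolutely continuous functions with $u_0(t)=t$, and $\dot u_y=0$ a.e.\ on $\mathcal C$ for $y\ne0$. In $\R^2$ put $F=\{0\}\times[-1,1]$ for $t<1$ and $F=\{(\dot u_{x_2}(t),0)\}$ for $t\ge1$. The sets $\Sol_I(\mu)$ are compact, but on $\Sol_{[0,2]}(\delta_0)$ the mean of $\int_{\mathcal C}|\dot\gamma_1|\d t+|\gamma_2(2)|$ does not attain its infimum $0$.
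\end{remark}

\begin{definition}[Multiplicity and costs]\label{def:cost}
The multiplicity of $\eta$ along $\gamma$ is $m_\eta(t,\gamma):=\eta_t(\{\gamma(t)\})$. By the Portmanteau theorem it is u.s.c.\ in $(t,\gamma,\eta)$. For a Borel map $f:I\times\prob(\Gamma_I)\times\R^d\times\R^d\times[0,1]\to[0,+\infty]$ set
\[
\F_f(\eta):=\int_{\Gamma_I}\int_I f\big(t,\eta,\gamma(t),\dot\gamma(t),m_\eta(t,\gamma)\big)\d t\d\eta(\gamma).
\]
We call $f$ \emph{normal} if $f(t,\cdot)$ is l.s.c.\ for a.e.\ $t$.

As in \cite{BCM}, let $L(t,x,v,\theta)\in[0,+\infty]$ be Borel, l.s.c.\ in $(x,v,\theta)\in\R^d\times\R^d\times\prob(\R^d)$ for a.e.\ $t$, and convex in $v$. Let $G:\R^d\times\prob(\R^d)\to[0,+\infty]$ be l.s.c. For Borel weights $\psi,\phi:[0,1]\to[0,+\infty]$, let $\L_\psi$ be the functional $\F_f$ with $f=\psi(m)L(t,x,v,\eta_t)$, and let
\[
\G_\phi(\eta):=\int\phi\big(\eta_T(\{x\})\big)G(x,\eta_T)\d\eta_T(x),\qquad\E_{\psi,\phi}:=\L_\psi+\G_\phi .
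\]
The problem is to
\[
\text{minimize $\E_{\psi,\phi}$ over $\Sol_{[0,T]}(\mu)$.}\tag{P}\label{eq:P}
\]
\end{definition}

\begin{definition}[Conditions on the weights]
For $\chi:[0,1]\to[0,+\infty]$ put $H_\chi(m):=m\chi(m)$. We say that $\chi$ satisfies (CS) if it is l.s.c., $\chi\le\chi(0)$, and
\begin{equation}\label{eq:CS}
H_\chi(m)\le H_\chi(a)+H_\chi(b)\quad\text{for }a,b,m\in[0,1],\ \max\{a,b\}\le m\le a+b .
\end{equation}
We say that $\chi$ satisfies (S) if the same holds with \eqref{eq:CS} required only for $m=a+b$.
\end{definition}

\begin{example}\label{ex:weights}
A non-increasing l.s.c.\ weight satisfies (CS), since $m\chi(m)\le(a+b)\chi(m)\le a\chi(a)+b\chi(b)$. So does the non-monotone weight $\chi(m)=\lceil m/c\rceil/m$, with $\chi(0)=+\infty$.

The piecewise affine interpolation $H$ of a subadditive sequence at the nodes $0,\frac13,\frac23,1$ is subadditive. Indeed, $H(a)+H(b)-H(a+b)$ is affine on each triangle of a triangulation whose vertices are pairs of nodes. The values $0,3,1,4$ thus give a positive continuous weight satisfying (S). It violates (CS), because $H(1)>2H(\frac23)$.
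\end{example}

\begin{definition}[Networks]\label{def:net}
A plan is \emph{polygonal} if it is concentrated on finitely many piecewise affine curves. Divide its time interval into finitely many open intervals, on each of which the curves are affine and any two of them coincide or never meet. The resulting space-time segments are the \emph{edges} $e$, with duration $\ell_e$, velocity $v_e$ and mass $m_e$. A \emph{network with velocity $v$} is a polygonal plan on $[0,1]$ whose curves all go from $0$ to $v$.

For a plan $\sigma$ on $[0,1]$ and $m\in[0,1]$, let $\nu_{\sigma,m}$ be the law of the pair $(\dot\gamma(t),m\,m_\sigma(t,\gamma))$ under $\mathrm dt\otimes\sigma$. For a network,
\[
\nu_{\sigma,m}=\sum_e\ell_em_e\,\delta_{(v_e,\,mm_e)} .
\]
Given a closed convex set $K\subseteq\R^d$, let $\Y_K(v,m)$ be the set of $W_1$-limits of $\nu_{\sigma_j,m}$, where the $\sigma_j$ are networks with velocity $v$ and $\max_e\operatorname{dist}(v_e,K)\to0$. A Borel map $g:\R^d\times[0,1]\to[0,+\infty]$ is \emph{network convex} if $g(v,m)\le\int g\d\nu$ for all $v,m$ and all $\nu\in\Y_{\R^d}(v,m)$.
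\end{definition}

Every $\nu\in\Y_K(v,m)$ is concentrated on $K\times[0,m]$, and its first marginal has barycentre $v$. For $m=0$, every $\nu\in\prob_1(\R^d\times[0,1])$ with these two properties belongs to $\Y_K(v,0)$. To see this, approximate the first marginal by finitely supported measures on $K$ with the same barycentre, and use networks made of a single curve.

We shall use the fundamental theorem on Young measures in the following form \cite{Bal}. Let $y_n,z_n$ be measurable maps from a finite measure space $(O,\lambda)$ into Polish spaces. Suppose that $y_n\to y$ a.e.\ and that the laws of the $z_n$ are tight. Then there are a subsequence and a measurable family of probabilities $(\nu_o)_{o\in O}$ such that
\begin{equation}\label{eq:young}
\liminf_n\int g(o,y_n(o),z_n(o))\d\lambda\ge\iint g(o,y(o),z)\d\nu_o(z)\d\lambda
\end{equation}
for every jointly measurable $g\ge0$ which is l.s.c.\ in $(y,z)$. Moreover, $\varphi(z_n)$ converges weakly in $L^1$ to $o\mapsto\int\varphi\d\nu_o$ whenever $\varphi$ is continuous and the $\varphi(z_n)$ are uniformly integrable.

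\section{Existence of minimizers}\label{sec:exist}
We first approximate a plan by polygonal ones without losing track of the multiplicity.

\begin{lemma}\label{lem:poly}
Let $\sigma$ be a plan on $J$, concentrated on a bounded set of curves, with $\iint|\dot\gamma|\d t\d\sigma<\infty$. Let $\Sigma\subset\R^d$ be finite. There are Borel maps $P_j$, each taking finitely many piecewise affine curves as values, such that, with $\sigma_j=(P_j)_\sharp\sigma$:
\begin{itemize}
\item[i)] $P_j\gamma\to\gamma$ uniformly, and $P_j\gamma=\gamma$ at each endpoint of $J$ at which $\gamma$ lies in $\Sigma$;
\item[ii)] $(P_j\gamma)'(t)$ is within $1/j$ of the mean of $\dot\gamma$ over an interval of length at most $1/j$ containing $t$;
\item[iii)] $\big((P_j\gamma)'(t),m_{\sigma_j}(t,P_j\gamma)\big)\to\big(\dot\gamma(t),m_\sigma(t,\gamma)\big)$ in $L^1(\mathrm dt\otimes\sigma)$.
\end{itemize}
\end{lemma}
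\begin{proof}
Let $c_t(\gamma,\tilde\gamma)$ be $1$ if $\gamma(t)=\tilde\gamma(t)$ and $0$ otherwise. Partition $J$ by the points of $u+\mathbb Z/j$, and call $t^-\le t<t^+$ the nodes adjacent to $t$. If $u$ is uniformly distributed in $[0,1/j]$, then so are $|t-t^\pm|$, for $t$ at distance more than $1/j$ from $\partial J$. By continuity of translations in $L^1$, we can therefore choose $u=u_j$ so that
\begin{equation}\label{eq:shift}
\int_J\|c_{t^-}-c_t\|_{L^1(\sigma\otimes\sigma)}+\|c_{t^+}-c_t\|_{L^1(\sigma\otimes\sigma)}\d t\to0 .
\end{equation}
Let $\delta_j$ be the least length of an interval of the partition. On a ball containing the curves, take a Borel map $q_j$ with finite range that fixes $\Sigma$ and moves points by at most $\delta_j/(2j)$. Let $P_j\gamma$ interpolate the values of $q_j\circ\gamma$ at the nodes. Then i) and ii) hold, and ii) gives the convergence of the velocities.

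Put $c^j_t(\gamma,\tilde\gamma)=c_t(P_j\gamma,P_j\tilde\gamma)$. Since $c^j_t\ge c_{t^-}c_{t^+}$, \eqref{eq:shift} gives $(c_t-c^j_t)^+\to0$ in $L^1(\mathrm dt\otimes\sigma\otimes\sigma)$. By i), $(c_t^j-c_t)^+\to0$ pointwise. Integrating in $\tilde\gamma$ gives iii).
\end{proof}

The next result says that, along a converging sequence, velocity and multiplicity can only oscillate as they do in a network.

\begin{proposition}\label{prop:lower}
Let $\eta^n$ be plans on $I$ with uniformly integrable velocities, and let $\eta^n\weakto\eta$. Then $\eta$ is a plan. Consider either of the following cases:
\begin{itemize}
\item[a)] $K(t,x)=\R^d$;
\item[b)] $K(t,x)=F(t,x,\eta_t)$, where $F$ is continuous with compact convex values and $\eta^n\in\Sol_I(\mu)$.
\end{itemize}
Let $f$ be normal and $g\ge0$ Borel. Suppose that for a.e.\ $t$ and all $x,v,m$,
\[
g(t,\eta,x,v,m)\le\int f(t,\eta,x,\cdot,\cdot)\d\nu\qquad\text{for all }\nu\in\Y_{K(t,x)}(v,m).
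\]
Then $\F_g(\eta)\le\liminf_n\F_f(\eta^n)$.
\end{proposition}
\begin{proof}
Pass to a subsequence realizing the liminf. In case b), $\eta^n\to\eta$ in $W_2$ by compactness. By Skorokhod's theorem there are random curves $X_n,X$ on a standard probability space $(\Omega,P)$, with laws $\eta^n,\eta$, such that $X_n\to X$ uniformly a.s. By the Dunford--Pettis theorem, $X$ is absolutely continuous and $\dot X_n\weakto\dot X$ in $L^1(I\times\Omega)$.

Put $M_n=m_{\eta^n}(t,X_n)$ and $M=m_\eta(t,X)$. Let $\nu_{t,\omega}$ be the Young measure of a subsequence of $(\dot X_n,M_n)$. Its first marginal has barycentre $\dot X(t,\omega)$. It is concentrated on $K(t,X(t))\times[0,M]$, because $\limsup M_n\le M$ and $\operatorname{dist}(\dot X_n(t),K(t,X(t)))\to0$ a.e. By \eqref{eq:young},
\[
\liminf_n\F_f(\eta^n)\ge\int_I\int_\Omega\int f(t,\eta,X(t,\omega),\cdot,\cdot)\d\nu_{t,\omega}\d P\d t .
\]
Where $M=0$ we have $\nu_{t,\omega}\in\Y_{K(t,X(t))}(\dot X,0)$. So it suffices to prove the following claim, and then to sum over the atoms of $\eta_t$.

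\emph{Claim.} For a.e.\ $t$ and every atom $x$ of $\eta_t$, of mass $m$, the velocity $\dot X(t)$ is a.s.\ equal to a constant $v$ on $A=\{X(t)=x\}$, and
\[
\bar\nu:=\frac1m\int_A\nu_{t,\omega}\d P\in\Y_{K}(v,m),\qquad K:=K(t,x).
\]

Two absolutely continuous curves have the same derivative a.e.\ on the set where they agree. Fubini's theorem then gives the first assertion. Also $v\in K$, as $v$ is the barycentre of a measure on $K$.

Choose countably many Lipschitz functions $\varphi_i$ that determine $W_1$-convergence on $\R^d\times[0,1]$. We may assume that $t$ is an interior Lebesgue point of all the maps $t\mapsto\int\varphi_i\d\nu_{t,\cdot}\in L^1(\Omega)$, and that $X$ is a.s.\ differentiable at $t$. Let $\sigma^{n,h}$ be the law under $P(\cdot\,|A)$ of the curve
\[
\xi\mapsto\big(X_n(t+h\xi)-x\big)/h,\qquad\xi\in[0,1].
\]
As $n\to\infty$ and then $h\downarrow0$, these plans converge to the Dirac mass at $\gamma_v(\xi)=\xi v$.

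For $\omega\in A$, the difference between $M_n(t+h\xi,\omega)$ and $m$ times the corresponding multiplicity of $\sigma^{n,h}$ equals
\[
P\{\omega'\notin A:\ X_n(t+h\xi,\omega')=X_n(t+h\xi,\omega)\}.
\]
The integral of this quantity over $[0,1]\times A$ has $\limsup_n$ at most
\[
\int_0^1(P\otimes P)\{(\omega,\omega')\in A\times A^c:\ X(t+h\xi,\omega)=X(t+h\xi,\omega')\}\d\xi .
\]
This tends to $0$ with $h$, since the two curves differ at time $t$. Together with the Lebesgue point property, we obtain
\[
\lim_{h\downarrow0}\limsup_n\Big|\int\varphi_i\d\nu_{\sigma^{n,h},m}-\int\varphi_i\d\bar\nu\Big|=0\qquad\text{for every }i.
\]
Thus there are $h_j\to0$ and $n_j\to\infty$ such that $\sigma^j:=\sigma^{n_j,h_j}\weakto\delta_{\gamma_v}$ and $\nu_{\sigma^j,m}\to\bar\nu$ in $W_1$. In particular the $\sigma^j$ have uniformly integrable velocities.

It remains to fix the endpoints. Choose $\eps_j\downarrow0$ such that the curves with $\|\gamma-\gamma_v\|_\infty>\eps_j^2$ have $\sigma^j$-measure at most $\eps_j$, and replace them by $\gamma_v$. Extend every curve to $[-\eps_j,1+\eps_j]$ by two segments, so that it starts at $-\eps_jv$ and ends at $(1+\eps_j)v$. The new velocities are within $\eps_j$ of $v$ and occur on a set of measure $O(\eps_j)$. Elsewhere the multiplicities change by at most $\eps_j$. Translate, and rescale space and time by the same factor. We get plans $\tilde\sigma^j$ on $[0,1]$, going from $0$ to $v$, with $\nu_{\tilde\sigma^j,m}\to\bar\nu$ in $W_1$.

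In case b), the retained pieces of curves come from times in $[t,t+h_j]$ and from points at distance $O(h_j)$ from $x$. By continuity of $F$, all velocities of $\tilde\sigma^j$ are then within $o(1)$ of $K$. Finally, apply Lemma \ref{lem:poly} with $\Sigma=\{0,v\}$ to each $\tilde\sigma^j$. As $K$ is convex, a diagonal sequence of the resulting networks proves the claim.
\end{proof}

To treat discontinuous weights we use a compact space of mass partitions. Let $\Delta$ be the set of sequences $p=(S;m_1,m_2,\dots)$ with $1\ge m_1\ge m_2\ge\dots\ge0$ and $\sum m_i\le S\le2$, endowed with the product topology. Set
\[
E_\chi(p):=\sum_iH_\chi(m_i)+\Big(S-\sum_im_i\Big)\chi(0).
\]

\begin{lemma}\label{lem:part}
Let $p\in\Delta$.
\begin{itemize}
\item[i)] If $\chi$ satisfies {\rm(S)} and $S\le1$, then $E_\chi(p)\ge H_\chi(S)$.
\item[ii)] If $\chi$ satisfies {\rm(CS)}, $m\le1$ and $m_1\le m\le S$, then $E_\chi(p)\ge H_\chi(m)$.
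\item[iii)] If $\chi$ is finite and continuous, then $E_\chi$ is continuous on $\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $S'=\sum m_i$. In i), subadditivity and lower semicontinuity give $H_\chi(S')\le\sum H_\chi(m_i)$. Moreover $H_\chi(S)\le H_\chi(S')+(S-S')\chi(0)$.

In ii), if $S'\le m$ apply i) with $m$ in place of $S$. Otherwise let $k\ge2$ be the first index with $m_1+\dots+m_k>m$. Apply \eqref{eq:CS} to $a=m_1+\dots+m_{k-1}$ and $b=m_k$, and then use subadditivity.

For iii), write $E_\chi(p)=S\chi(0)+\sum m_i(\chi(m_i)-\chi(0))$. The series converges uniformly, since $m_i\le2/i$ and $\sum m_i\le2$.
\end{proof}

\begin{proposition}\label{prop:slice}
Let $\psi$ satisfy {\rm(CS)}. Let $g:\R^d\times[0,1]\to[0,+\infty]$ be l.s.c., convex in the first variable and non-increasing in the second. Then $(u,s)\mapsto\psi(s)g(u,s)$ is network convex.
\end{proposition}
\begin{proof}
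Let $\nu\in\Y_{\R^d}(v,m)$. For $m=0$ the assertion is Jensen's inequality, so let $m>0$. We have $g(u,s)\ge g(u,m)$ for $\nu$-a.e.\ $(u,s)$, and $g(\cdot,m)$ is the supremum of the positive parts of its affine minorants. It is thus enough to prove
\begin{equation}\label{eq:aff}
\int\psi(s)\,\mathsf a(u)^+\d\nu(u,s)\ge\psi(m)\,\mathsf a(v)
\end{equation}
for every affine function $\mathsf a(u)=a_0+\langle a_1,u\rangle$ with $\mathsf a(v)>0$.

Take finite continuous weights $\psi_k\uparrow\psi$. Let $c_k$ be the minimum of $E_{\psi_k}$ on the compact set $\{p\in\Delta:m_1\le m\le S\}$. Since $E_{\psi_k}\uparrow E_\psi$, Lemma \ref{lem:part} ii), iii) and compactness give $\lim_kc_k\ge H_\psi(m)$.

Let $\sigma$ be a network with velocity $v$. The function $\Lambda(t,y)=a_0t+\langle a_1,y\rangle$ goes from $0$ to $\mathsf a(v)$ along each curve, and has increment $\ell_e\mathsf a(v_e)$ along the edge $e$. For all but finitely many levels in $(0,\mathsf a(v))$, every curve contains an edge along which $\Lambda$ crosses that level upwards. The numbers $mm_e$ of these edges are at most $m$, and their sum is at least $m$. Some subfamily of them has sum in $[m,2m]$. Hence the sum of $H_{\psi_k}(mm_e)$ over these edges is at least $c_k$. Integrating over the levels gives
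\[
m\int\psi_k(s)\,\mathsf a(u)^+\d\nu_{\sigma,m}=\sum_e\ell_e\,\mathsf a(v_e)^+H_{\psi_k}(mm_e)\ge c_k\,\mathsf a(v).
\]
The integrand is continuous with linear growth, so the inequality passes to $\nu$. Letting $k\to\infty$ proves \eqref{eq:aff}.
\end{proof}

\begin{theorem}[Lower semicontinuity]\label{thm:lsc}
Let $f$ be normal, with $f(t,\eta,x,\cdot,\cdot)$ network convex for a.e.\ $t$ and all $\eta,x$. Then $\F_f$ is l.s.c.\ along narrowly converging sequences of plans with uniformly integrable velocities. This applies to $f=\psi(m)g(t,\eta,x,v,m)$ whenever $\psi$ satisfies {\rm(CS)} and $g$ is normal, convex in $v$ and non-increasing in $m$.
\end{theorem}
\begin{proof}
Combine case a) of Proposition \ref{prop:lower} with Proposition \ref{prop:slice}.
\end{proof}

The integrands of \cite[Theorem 3.4]{BCM} correspond to $\psi\equiv1$. For the terminal cost we need a variant of \cite{BB1}.

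\begin{proposition}\label{prop:term}
If $\phi$ satisfies {\rm(S)}, then $\G_\phi$ is narrowly l.s.c.
\end{proposition}
\begin{proof}
Let $Z_n\to Z$ a.s., with laws $\theta_n$ and $\theta$ equal to the terminal measures. Fix distinct atoms $x_1,\dots,x_N$ of $\theta$. Choose $r_n\to0$ with $P(|Z_n-Z|>r_n)\to0$. The balls $D^n_i=x_i+B_{r_n}$ are eventually disjoint, and $\theta_n(D^n_i)\to\theta(\{x_i\})$. By Lemma \ref{lem:part} i), the ball $D_i^n$ contributes at least
\[
H_\phi(\theta_n(D^n_i))\inf_{y\in D^n_i}G(y,\theta_n)
\]
to the cost. The liminf of this is at least $H_\phi(\theta(\{x_i\}))G(x_i,\theta)$.

On the event that $Z$ is not an atom of $\theta$, the point $Z_n$ eventually lies outside the balls, and $\theta_n(\{Z_n\})\to0$. By Fatou's lemma, the contribution of the complement of the balls has liminf at least $\int_{\{x:\,\theta(\{x\})=0\}}\phi(0)G(x,\theta)\d\theta$. Add these bounds and let the $x_i$ exhaust the atoms.
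\end{proof}

\begin{theorem}[Existence of minimizers]\label{thm:exist}
Let $\psi,\phi:[0,1]\to[0,+\infty]$ be Borel.
\begin{itemize}
\item[i)] If $\psi$ satisfies {\rm(CS)} and $\phi$ satisfies {\rm(S)}, then \eqref{eq:P} has a minimizer for all $T,\mu,F,L,G$ as in Definitions \ref{def:dyn} and \ref{def:cost}.
\item[ii)] Conversely, let $\psi,\phi>0$. Suppose that for $T=2$, $\mu=\delta_0$ and $F\equiv B_1$, problem \eqref{eq:P} has a minimizer for all such $L,G$. Then $\psi$ satisfies {\rm(CS)} and $\phi$ satisfies {\rm(S)}.
\end{itemize}
\end{theorem}
\begin{proof}
The set $\Sol_{[0,T]}(\mu)$ is compact and has uniformly integrable velocities. So i) follows from Theorem \ref{thm:lsc} and Proposition \ref{prop:term}.

We prove ii). Let $\chi>0$ violate (CS). We first construct plans $\eta^n\to\eta^\infty$ on $[0,1]$ and a Lagrangian $L_0(x,v)$ whose costs $c_n=\L_\chi(\eta^n)$ satisfy
\begin{equation}\label{eq:gap}
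0<c_n<c<c_\infty\qquad\text{for some $c<\infty$ and all large $n$}.
\end{equation}
All curves are $1$-Lipschitz and lie in the segment $[-\frac12,\frac12]$ of the first axis. Any mass not mentioned rests at $-\frac12$. In the first four cases all agents rest, and $L_0$ is the characteristic function of $\{x_1>-\frac14\}$.
\begin{enumerate}
\item If $m_n\to m>0$ and $\lim\chi(m_n)<\chi(m)$, put mass $m_n$ at $0$.
\item If $s_n\downarrow0$ and $\lim\chi(s_n)<\chi(0)$, put $\lfloor1/s_n\rfloor$ equally spaced atoms of mass $s_n$ in $[0,\frac12]$.
\item If $\chi(0)<\chi(m)$, spread mass $m$ uniformly on $[0,\frac1{2n}]$.
\item If $H_\chi(a)+H_\chi(b)<H_\chi(a+b)$, put mass $a$ at $0$ and mass $b$ at $\frac1{2n}$.
\item If \eqref{eq:CS} fails for $a,b,m$, take $L_0=v_1^+$. Move mass $m$ from $0$ to $\frac13$ in $n$ equal steps, each made of three moves at unit speed. First mass $a$ goes forward, then mass $a+b-m$ comes back, and then the mass $b$ that is behind goes forward. Here $3c_n=H_\chi(a)+H_\chi(b)$ and $3c_\infty=H_\chi(m)$.
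\end{enumerate}
In each case \eqref{eq:gap} holds. If $\chi$ violates (S), one of the first four cases occurs.

Pass to a subsequence, indexed by $n\ge2$, with $W_2(\eta^n,\eta^\infty)\le4^{-n-1}$, and translate $\eta^n$ by $4^{-n}$ along the first axis. The costs are unchanged, and now
\begin{equation}\label{eq:sep}
\tfrac34\,4^{-n}\le W_2(\eta^n_t,\eta_t^\infty)\le\tfrac54\,4^{-n}\qquad\text{for all }t\in[0,1].
\end{equation}
These ranges are pairwise disjoint. Put $\lambda_n=(c+1/n)/c_n\ge1$ and $\lambda_\infty=1$. We work on the time interval $[-1,1]$, so that each $\eta^n_0$ can be reached from $\delta_0$ at time $0$.

If $\chi=\psi$, take $G=0$, and $L=0$ for $t<0$. For $t\ge0$ take
\[
L(t,x,v,\theta)=\begin{cases}\lambda_nL_0(x,v)&\text{if $\theta=\eta^n_t$ for some }n\le\infty,\\+\infty&\text{otherwise.}\end{cases}
\]
The set of pairs $(t,\eta_t^n)$ is compact, and $L$ satisfies Definition \ref{def:cost}. Since $\psi>0$, a competitor of finite cost has its marginal in $\{\eta^n_t\}_{n\le\infty}$ for a.e.\ $t\in[0,1]$, hence for all such $t$. By continuity and \eqref{eq:sep}, the index $n$ does not depend on $t$. The cost is then $\lambda_nc_n$. In case (5) this uses that a curve lying in a finite union of edges has a.e.\ the velocity of the edge on which it lies. The possible finite costs are therefore the numbers $c+1/n$ and possibly $c_\infty>c$. There is no minimizer.

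If $\chi=\phi$ violates (S), take $L=0$. Let $G(x,\theta)=\lambda_nL_0(x)$ if $\theta=\eta_1^n$ for some $n\le\infty$, and $G=+\infty$ otherwise. The same conclusion follows.
\end{proof}

\section{Relaxation}\label{sec:relax}
In this section the running cost is $f(t,\theta,x,v,m)$, and $\F_f$ is evaluated with $\theta=\eta_t$. We assume the following.
\begin{itemize}
\item[(R1)] $F$ has compact convex values, is $\kappa$-Lipschitz in $(t,x,\theta)$ for the Hausdorff distance, and $B_r\subseteq F\subseteq B_R$ for some $r,R>0$.
\item[(R2)] $f$ is continuous with values in $[0,+\infty]$ and, for some $C>0$,
\[
C^{-1}w(m)-C\le f(t,\theta,x,v,m)\le Cw(m)\qquad\text{when }|v|\le R.
\]
Here $w:[0,1]\to[1,+\infty]$ is continuous, finite on $(0,1]$, and $H_w$ is concave.
\end{itemize}
The function $w$ is then non-increasing, and only prescribes the size of $f$ near $m=0$. The choices $w=1$, $w=1+|\log m|$ and $w=m^{\alpha-1}$, $0\le\alpha<1$, are allowed. Initial measures will have compact support, so all admissible curves lie in a compact subset of $\Gamma_I$.

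Comparing support functions gives a cancellation rule, valid for $K$ compact convex and $\delta'\le\delta$:
\begin{equation}\label{eq:cancel}
A+B_\delta\subseteq K+B_{\delta'}\quad\Longrightarrow\quad A+B_{\delta-\delta'}\subseteq K .
\end{equation}
In particular the condition $v\in\inte F(t,x,\theta)$ is open.

\begin{definition}[Relaxed integrand]
For $v\in\inte F(t,x,\theta)$ set
\[
f^\circ(t,\theta,x,v,m):=\inf_\sigma\sum_e\ell_em_e\,f(t,\theta,x,v_e,mm_e),
\]
where $\sigma$ ranges over the networks with velocity $v$ and all $v_e\in\inte F(t,x,\theta)$. For other $v$ set $f^\circ:=Cw(m)$. For $v\in F(t,x,\theta)$ define
\[
\bar f(t,\theta,x,v,m):=\lim_{\lambda\uparrow1}f^\circ(t,\theta,x,\lambda v,m).
\]
\end{definition}

We have $f^\circ\le Cw(m)$. Moreover $f^\circ$ is u.s.c., because a network with velocity $v$ becomes one with velocity $v'$ when $t(v'-v)$ is added to all its curves.

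\begin{lemma}\label{lem:cell}
Let $v\in K:=F(t,x,\theta)$. The limit defining $\bar f$ exists, and
\begin{equation}\label{eq:cell}
\bar f(t,\theta,x,v,m)=\inf_{\nu\in\Y_K(v,m)}\int f(t,\theta,x,\cdot,\cdot)\d\nu .
\end{equation}
If $t_j\to t$, $\lambda_j\to1$ with $\lambda_j\in(0,1)$, and $\lambda_jK\subseteq\inte F(t_j,x,\theta)$, then
\begin{equation}\label{eq:cellusc}
\limsup_jf^\circ(t_j,\theta,x,\lambda_jv,m)\le\bar f(t,\theta,x,v,m).
\end{equation}
\end{lemma}
\begin{proof}
Call $\mathcal N$ the infimum in \eqref{eq:cell}. Let $\nu\in\Y_K(v,m)$ have finite cost, so that $\int w(s)\d\nu<\infty$. We claim that, if $\lambda\in(0,1)$ and $\lambda K\subseteq\inte F(t',x,\theta)$, then
\begin{equation}\label{eq:round}
f^\circ(t',\theta,x,\lambda v,m)\le\int f(t',\theta,x,\lambda u,s)\d\nu(u,s).
\end{equation}
Write $g=f(t',\theta,x,\cdot,\cdot)$. The image $\nu'$ of $\nu$ under $(u,s)\mapsto(\lambda u,s)$ is a limit of measures $\nu_{\sigma_j,m}$, where the $\sigma_j$ are networks with velocity $\lambda v$. Their edge velocities lie in a fixed compact set $K'\subset\inte F(t',x,\theta)$. If $w(0)<\infty$, then $g$ is bounded and continuous on $K'\times[0,1]$, and \eqref{eq:round} follows.

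If $w(0)=\infty$, then $m>0$ and $\nu'$ does not charge $\{s=0\}$. We remove the small masses by the classical rounding of flows. For $N\in\N$, define $g_N$ on $K'\times[0,m]$ by requiring that $s\mapsto sg_N(u,s)$ be the piecewise affine interpolation of $s\mapsto sg(u,s)$ at the multiples of $m/N$. Thus $g_N(u,s)=g(u,m/N)$ for $s\le m/N$, and $g_N$ is bounded and continuous.

The numbers $Nm_e$ form a flow of value $N$ on the acyclic graph of the edges of $\sigma_j$. Incidence matrices of directed graphs are totally unimodular \cite[Chapter 19]{Sch}. Hence this flow is a convex combination of integer flows $(k_e)$ of value $N$ with $k_e\in\{\lfloor Nm_e\rfloor,\lceil Nm_e\rceil\}$. Each of these decomposes into $N$ paths, and so defines a network with edge masses $k_e/N$. Averaging their costs gives
\[
f^\circ(t',\theta,x,\lambda v,m)\le\int g_N\d\nu_{\sigma_j,m}\xrightarrow[j\to\infty]{}\int g_N\d\nu' .
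\]
By concavity of $H_w$ we have $g_N\le Cw(s)$. Also $g_N\to g$ for $s>0$. Dominated convergence proves \eqref{eq:round}.

By \eqref{eq:round} and dominated convergence, the left side of \eqref{eq:cellusc} is at most $\mathcal N$. The choice $t_j=t$ is allowed, since $0\in\inte K$. Therefore $\limsup_{\lambda\uparrow1}f^\circ(t,\theta,x,\lambda v,m)\le\mathcal N$.

Conversely, let $\lambda_j\uparrow1$, and let $\sigma_j$ be optimal within $1/j$ for $f^\circ(t,\theta,x,\lambda_jv,m)$. Along a subsequence, $\nu_{\sigma_j,m}$ converges to some $\nu$ on $K\times[0,1]$. Dilating $\sigma_j$ in space by $1/\lambda_j$ shows that $\nu\in\Y_K(v,m)$. Lower semicontinuity of $\nu\mapsto\int f\d\nu$ now gives $\mathcal N\le\liminf_{\lambda\uparrow1}f^\circ(t,\theta,x,\lambda v,m)$.
\end{proof}

In particular $\bar f$ is Borel and $C^{-1}w(m)-C\le\bar f\le f$. Moreover $\bar f\le f^\circ$ for $v\in\inte F$.

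\begin{theorem}[Relaxation]\label{thm:relax}
Assume {\rm(R1)} and {\rm(R2)}. Let $I=[\tau,T]$, and let $\mu$ have compact support. Then $\F_{\bar f}$ is the l.s.c.\ envelope of $\F_f$ on $\Sol_I(\mu)$. That is, for every $\eta\in\Sol_I(\mu)$,
\[
\F_{\bar f}(\eta)=\min\Big\{\liminf_n\F_f(\eta^n):\ \eta^n\in\Sol_I(\mu),\ \eta^n\weakto\eta\Big\}.
\]
\end{theorem}
\begin{proof}
The inequality $\le$ follows from \eqref{eq:cell} and case b) of Proposition \ref{prop:lower}. For the converse, say that a plan $\zeta$ has \emph{margin} $\delta$ if $\dot\gamma(t)+B_\delta\subseteq F(t,\gamma(t),\zeta_t)$ a.e. Put
\[
\W(\theta):=\int w(\theta(\{x\}))\d\theta(x).
\]

\emph{Step 1: inserting networks.} Let $\zeta$ be a finitely supported plan on $J$ with positive margin. We show that it is the limit of admissible plans $\zeta^n$, with the same initial measure, such that $\limsup\F_f(\zeta^n)\le\F_{f^\circ}(\zeta)$.

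Apply Lemma \ref{lem:poly}, with $\Sigma$ the set of initial points. By ii), convexity and \eqref{eq:cancel}, the polygonal plans obtained eventually have positive margin. Their multiplicities are bounded below by the least weight of $\zeta$, so $f^\circ$ is bounded along them. By iii) and upper semicontinuity, the limsup of their $\F_{f^\circ}$-costs is at most $\F_{f^\circ}(\zeta)$. We may thus assume that $\zeta$ is polygonal.

Let $e$ be an edge, with open time interval $J_e$ and position $x_e(t)$. Put $q_e(t)=f^\circ(t,\zeta_t,x_e(t),v_e,m_e)$, and fix $\delta>0$. At a Lebesgue point $t$ of $q_e$, choose a network $\sigma$ that is optimal for $q_e(t)$ within $\delta$. For $t'$ near $t$, its edge velocities stay in $\inte F(t',x_e(t'),\zeta_{t'})$, and its cost
\[
c_\sigma(t')=\int f(t',\zeta_{t'},x_e(t'),\cdot,\cdot)\d\nu_{\sigma,m_e}
\]
is continuous. Hence $\int_{J'}c_\sigma\le\int_{J'}(q_e+2\delta)$ for all small compact intervals $J'\subset J_e$ centred at $t$. By Vitali's theorem, finitely many disjoint such intervals, each with its own network, cover $J_e$ up to measure $\delta$.

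Divide each $J'$ into $n$ equal parts. On a part $[t',t'+h]$, split every curve running along $e$ according to $\sigma$. That is, replace its segment by $x_e(t')+h\gamma((\cdot-t')/h)$, with $\gamma$ distributed as $\sigma$. Do this for all edges. The resulting plans converge to $\zeta$ as $n\to\infty$.

On each $J'$ the edge $e$ has positive distance from the other edges. So for large $n$ the multiplicities in an inserted copy are $m_e$ times those of $\sigma$. For large $n$ the plans are also admissible, by compactness of the intervals $J'$ and by the margin on the untouched parts. By uniform continuity, their $\F_f$-costs tend to
\[
\sum_em_e\Big(\sum_{J'}\int_{J'}c_\sigma\d t+\int_{J_e\setminus\bigcup J'}f(t,\zeta_t,x_e(t),v_e,m_e)\d t\Big)\le\F_{f^\circ}(\zeta)+O(\delta).
\]
Let $\delta\to0$ along a diagonal sequence.

\emph{Step 2: creating a margin.} Take $\tau=0$ for simplicity, and let $\F_{\bar f}(\eta)<\infty$. Then $\int_I\W(\eta_t)\d t<\infty$. Fix $t_0\in(0,T)$ with $\W(\eta_{t_0})<\infty$. Let $\alpha=2(\kappa+1)/r$. For small $\eps>0$ and $t\ge t_0$ put
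\[
D(t)=\eps e^{\alpha(t-t_0)},\qquad\beta(t)=t+D(t),\qquad\lambda(t)=\frac1{\beta'(t)}=\frac1{1+\alpha D(t)} .
\]
We may assume $\alpha D\le1$ on $[t_0,T]$, so that $(1-\lambda)r\ge(\kappa+1)D$. For $K=F(t,x,\theta)$, convexity and (R1) give
\[
\lambda(t)K+B_{(\kappa+1)D(t)}\subseteq K\subseteq F(\beta(t),x,\theta)+B_{\kappa D(t)}\qquad\text{if }\beta(t)\le T.
\]
By \eqref{eq:cancel}, $\lambda(t)K+B_\eps\subseteq F(\beta(t),x,\theta)$.

Let $t_1=t_0+\eps$ and $J=[t_1,T]$. Let $\zeta$ be the image of $\eta$ under $\gamma\mapsto\gamma\circ\beta^{-1}|_J$. It starts from $\eta_{t_0}$ and has margin $\eps$, and
\[
\F_{f^\circ}(\zeta)=\int\!\!\int_{t_0}^{\beta^{-1}(T)}f^\circ\big(\beta(t),\eta_t,\gamma(t),\lambda(t)\dot\gamma(t),m_\eta(t,\gamma)\big)\beta'(t)\d t\d\eta .
\]
The integrand is at most $2Cw(m_\eta)$. By \eqref{eq:cellusc} and Fatou's lemma,
\begin{equation}\label{eq:slow}
\limsup_{\eps\to0}\F_{f^\circ}(\zeta)\le\F_{\bar f}(\eta).
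\end{equation}

\emph{Step 3: sampling.} Keep $\eps$ fixed. Up to a null set, partition the support of $\zeta_{t_1}=\eta_{t_0}$ into finitely many Borel sets $Q_k$, of diameter at most $r\eps/2$ and of mass $\pi_k>0$. Draw independent curves $\gamma_{ki}$ with law $\zeta(\cdot\,|\,\gamma(t_1)\in Q_k)$, and set
\[
\zeta^N=\sum_k\frac{\pi_k}N\sum_{i=1}^N\delta_{\gamma_{ki}} .
\]
Then $\mathbb E\zeta^N=\zeta$, and a.s.\ $\zeta^N\to\zeta$. Hence a.s.\ $\zeta^N$ eventually has margin $\eps/2$. Apply Jensen's inequality to $H_w$ at each atom of $\zeta_t$, and use $w\le w(0)$ off the atoms. This gives
\begin{equation}\label{eq:jensen}
\mathbb E\,\W(\zeta^N_t)\le\W(\zeta_t)\qquad\text{for every }t\in J .
\end{equation}

Let $g=Cw(m)-f^\circ\ge0$, which is l.s.c.\ where $w(m)<\infty$. By symmetry,
\[
\mathbb E\F_g(\zeta^N)=\sum_k\pi_k\,\mathbb E\int_Jg\big(t,\zeta^N_t,\gamma_{k1}(t),\dot\gamma_{k1}(t),m_{\zeta^N}(t,\gamma_{k1})\big)\d t .
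\]
For each $t$, the law of large numbers, applied conditionally on $\gamma_{k1}$, gives $m_{\zeta^N}(t,\gamma_{k1})\to m_\zeta(t,\gamma_{k1})$ a.s. Also $w(m_\zeta)$ is integrable. Fatou's lemma gives $\liminf\mathbb E\F_g(\zeta^N)\ge\F_g(\zeta)$. With \eqref{eq:jensen}, this yields $\limsup\mathbb E\F_{f^\circ}(\zeta^N)\le\F_{f^\circ}(\zeta)$.

By \eqref{eq:jensen} at $t_1$ and Fatou's lemma once more, we can select an outcome and a subsequence along which $\zeta^N\to\zeta$, the margin is $\eps/2$, and
\begin{equation}\label{eq:sample}
\lim_N\big[\F_{f^\circ}(\zeta^N)+C\eps\W(\zeta^N_{t_1})\big]\le\F_{f^\circ}(\zeta)+C\eps\W(\eta_{t_0}).
\end{equation}

\emph{Step 4: gluing.} Choose points $y_k\in Q_k$. In the first half of $[t_0,t_1]$, move all the mass of $\eta_{t_0}$ in $Q_k$ to $y_k$ along segments. In the second half, send it along segments from $y_k$ to the points $\gamma_{ki}(t_1)$, $i\le N$, in equal shares. Speeds are at most $r$, so this motion is admissible. In the first half, the multiplicity of an agent is at least its value at $t_0$. In the second half, it is at least its value at $t_1$. The cost is therefore at most $C\eps\big(\W(\eta_{t_0})+\W(\zeta^N_{t_1})\big)$.

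Concatenate $\eta|_{[0,t_0]}$, this motion, and an approximation $\tilde\zeta$ of $\zeta^N$ given by Step 1. The result $\hat\eta$ belongs to $\Sol_I(\mu)$. Since all curves are $R$-Lipschitz,
\[
W_2(\hat\eta,\eta)\le2Rt_1+W_2(\tilde\zeta,\zeta)+RD(T).
\]
By \eqref{eq:sample}, we can make $W_2(\tilde\zeta,\zeta)\le\eps$ and
\[
\F_f(\hat\eta)\le C\int_0^{t_0}\W(\eta_t)\d t+2C\eps\W(\eta_{t_0})+\F_{f^\circ}(\zeta)+\eps .
\]
Let $\eps\to0$, using \eqref{eq:slow}, and then let $t_0\to0$. A diagonal sequence attains the value $\F_{\bar f}(\eta)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Under {\rm(R1)} and {\rm(R2)}, the following are equivalent.
\begin{itemize}
\item[i)] $\F_f$ is l.s.c.\ on $\Sol_{[\tau,T]}(\mu)$ for all $\tau<T$ and all compactly supported $\mu$.
\item[ii)] For every $t$, every compactly supported $\theta$ with an atom $x$ of mass $m$, and every network with velocity $v$ and all $v_e\in\inte F(t,x,\theta)$,
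\[
f(t,\theta,x,v,m)\le\sum_e\ell_em_e\,f(t,\theta,x,v_e,mm_e).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Assume ii). Applying it to $(1-\eps)\theta+\eps\delta_x$ and letting $\eps\to0$ extends it to the case $m=\theta(\{x\})=0$. Hence $\bar f=f$ along every admissible plan, and Theorem \ref{thm:relax} gives i).

Assume i). By continuity it suffices to prove ii) for $t<T$ and finitely supported $\theta$. Starting from $\theta$ at time $t$, let the atom $x$ move with velocity $v$ for a short time and then stop, while the other atoms rest. This plan is admissible and has finite cost. By Theorem \ref{thm:relax}, $f=\bar f$ a.e.\ along it. So $f\le f^\circ$ along the moving atom, at times arbitrarily close to $t$. Test $f^\circ$ with the given network and pass to the limit.
\end{proof}

\begin{example}\label{ex:swap}
Let $d=1$, $F\equiv[-3,3]$ and
\[
h_0=0,\qquad h_1(v)=6+|v-1|,\qquad h_2(v)=8+2|v+1|,\qquad h_3=h_1+h_2 .
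\]
Define $f(v,m)$ by letting $m\mapsto mf(v,m)$ interpolate the values $h_i(v)$ at $m=i/3$, and put $f(v,0)=3h_1(v)$. Then $f$ is continuous, positive and convex in $v$. Since $h_1\le h_2\le2h_1$, the map $m\mapsto mf(v,m)$ is non-decreasing and subadditive (cf.\ Example \ref{ex:weights}).

Let three agents of mass $\frac13$ start at $0$ and move in three stages of unit duration. First, two of them go to $-1$ and the third goes to $1$. Next, one member of the pair crosses to $1$ while the others rest. Finally, all return to $0$. The cost is
\[
2\big(h_2(-1)+h_1(1)\big)+2h_1(0)+h_1(2)=49,
\]
whereas resting together costs $3h_3(0)=51$. By Corollary \ref{cor:iff}, $\F_f$ is not l.s.c. Thus $\bar f$ cannot be obtained by alternately taking convex envelopes in the velocity and subadditive envelopes in the mass.
\end{example}

\section{Dynamic Programming Principle}\label{sec:DPP}
The previous results extend the principle in \cite[Theorem 4.3]{BCM}, with the infimum attained.

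\begin{theorem}[Dynamic Programming Principle]
Let $0\le\tau\le s\le T$.
\begin{itemize}
\item[i)] Let $\psi$ satisfy {\rm(CS)} and $\phi$ satisfy {\rm(S)}. Then $V_T(\tau,\mu):=\inf_{\Sol_{[\tau,T]}(\mu)}\E_{\psi,\phi}$ satisfies
\[
V_T(\tau,\mu)=\min_{\eta\in\Sol_{[\tau,T]}(\mu)}\big\{\L_\psi(\eta|_{[\tau,s]})+V_T(s,\eta_s)\big\}.
\]
\item[ii)] Assume {\rm(R1)} and {\rm(R2)}, and let $\Phi:\prob_2(\R^d)\to[0,+\infty)$ be continuous. For compactly supported $\mu$, let $U_T(\tau,\mu)$ be the infimum of $\F_f(\eta)+\Phi(\eta_T)$ over $\Sol_{[\tau,T]}(\mu)$. Then
\begin{align*}
U_T(\tau,\mu)&=\min_{\eta\in\Sol_{[\tau,T]}(\mu)}\big\{\F_{\bar f}(\eta)+\Phi(\eta_T)\big\}\\
&=\min_{\eta\in\Sol_{[\tau,T]}(\mu)}\big\{\F_{\bar f}(\eta|_{[\tau,s]})+U_T(s,\eta_s)\big\}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
The first equality in ii) follows from Theorem \ref{thm:relax} and compactness. For the other two we argue as in \cite{BCM}. Restriction and concatenation preserve the marginals at each time. Hence they preserve admissibility and multiplicities, and the running costs are additive. Concatenating $\eta|_{[\tau,s]}$ with an optimal plan starting from $\eta_s$ shows that the value is at most the expression in braces. If $\eta$ is optimal on $[\tau,T]$, splitting its cost at time $s$ gives the reverse inequality. Optimal plans exist by Theorem \ref{thm:exist} in case i), and by the first equality in case ii).
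\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} Ambrosio L., Braides A., Functionals defined on partitions in sets of finite perimeter II: semicontinuity, relaxation and homogenization, J. Math. Pures Appl. 69 (1990), 307--333.
\bibitem{Bal} Balder E.J., A general approach to lower semicontinuity and lower closure in optimal control theory, SIAM J. Control Optim. 22 (1984), 570--598.
\bibitem{BM} Bellettini M., Marchese A., A model of anisotropic branched optimal transport, arXiv:2604.17123 (2026).
\bibitem{BF} Bernot M., Figalli A., Synchronized traffic plans and stability of optima, ESAIM Control Optim. Calc. Var. 14 (2008), 864--878.
\bibitem{BCM} Bonafini M., Cavagnari G., Marigonda A., Optimal control for multiagent systems with simultaneous aggregation, arXiv:2503.09168 (2025).
\bibitem{BB1} Bouchitt\'e G., Buttazzo G., New lower semicontinuity results for nonconvex functionals defined on measures, Nonlinear Anal. 15 (1990), 679--692.
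\bibitem{BB2} Bouchitt\'e G., Buttazzo G., Relaxation for a class of nonconvex functionals defined on measures, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10 (1993), 345--361.
\bibitem{BW} Brancolini A., Wirth B., General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary, Calc. Var. Partial Differential Equations 57 (2018).
\bibitem{BBS} Brasco L., Buttazzo G., Santambrogio F., A Benamou--Brenier approach to branched transport, SIAM J. Math. Anal. 43 (2011), 1023--1040.
\bibitem{CMR} Capuani R., Marigonda A., Ricciardi M., Random lift of set valued maps and applications to multiagent dynamics, Set-Valued Var. Anal. 31 (2023), article 28.
\bibitem{CDMS} Colombo M., De Rosa A., Marchese A., Stuvard S., On the lower semicontinuous envelope of functionals defined on polyhedral chains, Nonlinear Anal. 163 (2017), 201--215.
\bibitem{CGM} Conti S., Garroni A., Massaccesi A., Modeling of dislocations and relaxation of functionals on 1-currents with discrete multiplicity, Calc. Var. Partial Differential Equations 54 (2015), 1847--1874.
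\bibitem{KP} Kinderlehrer D., Pedregal P., Characterizations of Young measures generated by gradients, Arch. Rational Mech. Anal. 115 (1991), 329--365.
\bibitem{Ped} Pedregal P., Jensen's inequality in the calculus of variations, Differential Integral Equations 7 (1994), 57--72.
\bibitem{Sch} Schrijver A., Theory of Linear and Integer Programming, Wiley, Chichester (1986).
\end{thebibliography}

\end{document}
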